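# The price of coherence across patient preferences in individualized treatment rules with multistate processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment rules for multistate outcomes can be tailored to the value that a patient places on each health state. Rules fitted separately for different preferences may contradict one another: two preferences can lead to one treatment while their average leads to the other. We ask what it costs to exclude such contradictions, as any method must if it gives the patient a single forecast and leaves the choice to her. For linear rules with $p$ covariates and ordered health states, the unrestricted minimax regret is of order $\sqrt{p/n}$, whatever the number of states. Under the restriction, with at least $n^{1/3}$ states, it is of order $\sqrt{p/n}+n^{-1/3}$. The loss occurs with a single covariate, and every faster method contradicts itself for nearly all patients in some trial. We construct a forecast that attains this rate from right-censored data without an outcome model. For survival outcomes with unrestricted or concave utilities of lifetime, the additional terms are $n^{-1/3}$ and $n^{-2/5}$, respectively.

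## 1 Introduction

Patients with a chronic disease move through several health states, and they differ in how they value them. Bakoyannis (2022) built this into the estimation of individualized treatment rules (ITRs) by defining utility as a weighted sum of the times spent in each state. His method fits one rule for each vector in a set of preference weights. A new patient is treated according to the rule whose weights are nearest to her own.

Nothing ties these rules together. His cancer application uses three weight vectors, which represent time in tumor response, progression-free survival, and the average of the two. If a treatment is better for a patient on the first two criteria, it is better on the third. The fitted rules need not respect this, and neither do the best linear rules in the population (Section 4). We call a family of rules *coherent* if it has no such contradictions. Coherence is automatic when the clinician reports one forecast of the treatment's effect on each state and the patient chooses by her own weights. Its statistical cost therefore measures what is lost by informing patients instead of eliciting their preferences.

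Existing approaches fall into two groups. Regression methods combine estimated effects with the patient's weights (Lizotte et al., 2012; Butler et al., 2018). They are coherent, but their guarantees rest on an outcome model. Direct-search methods (Zhao et al., 2012; Zhang et al., 2012) need no such model. Value search has regret of order $\sqrt{V/n}$ over a class of Vapnik–Chervonenkis (VC) dimension $V$ (Kitagawa and Tetenov, 2018), but it treats each preference separately.

The closest theory is that of omniprediction, in which one forecast must serve many decision makers (Gopalan et al., 2022; see Kim and Perdomo, 2023, for actions that affect the outcome). For binary outcomes this costs at most logarithmic factors (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025). For outcomes with many values, the results known to us are upper bounds (Noarov et al., 2023; Gopalan et al., 2024; Lu et al., 2025). Slower rates are known to be unavoidable for calibration conditions that imply omniprediction (Gibbs and Tibshirani, 2025; Collina et al., 2026). As the binary case shows, those results do not bound regret from below.

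In this article we determine the price of coherence. The main contribution is a lower bound showing that the equivalence found for binary outcomes fails for ordered health states. To our knowledge, it is the first proof that one forecast can be polynomially harder to learn than the rules of all its users taken together. We also give a procedure that converts any menu of rules into a forecast. When the states are numerous, the two bounds match up to constants.

## 2 Methodology

### 2.1 Notation and data

Let $X(t)$, $t\in[0,1]$, be a multistate process on $\{1,\dots,S\}$, $S\ge3$, with time rescaled so that the horizon is one. Let $\tilde X(t)$ be the vector of state indicators and $O=\int_0^1\tilde X(t)\,dt$. A patient with weights $w\in[0,1]^S$ has utility $w'O$. We use the usual quality-of-life scale, on which the worst state has $w_1=0$ and the best has $w_S=1$. Our main case is
$$
\mathcal W_S=\{w:0=w_1\le w_2\le\dots\le w_S=1\},
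$$
in which patients agree on the order of the states but not on their values.

Let $Z\in\mathbb R^p$ be the covariates, $A\in\{-1,1\}$ the treatment, $C$ the censoring time, and $T$ the minimum of one and the time of absorption. The trial supplies $n$ independent records of $Z$, $A$ and the history up to censoring. We assume the following.

- **A1.** $X$ is the potential process under the treatment received.
- **A2.** $A$ is independent of $Z$ and the potential processes, with known $\pi_a=P(A=a)>0$.
- **A3.** $C$ is independent of all these variables, and $G(t)=P(C\ge t)$ is known, with $G(1)>0$.

The joint law $P$ of $Z$ and the potential processes is unrestricted. Writing $O(a)$ for the potential value of $O$, define
$$
\delta(z)=\tfrac12E\{O(1)-O(-1)\mid Z=z\},\qquad
\Gamma=\frac{A}{2\pi_A}\int_0^1\tilde X(t)\,\frac{I(C\ge T\wedge t)}{G(T\wedge t)}\,dt .
$$
The vector $\Gamma$ uses the censoring weights of Bakoyannis (2022). It satisfies
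$$
E(\Gamma\mid Z)=\delta(Z),\qquad \|\delta(Z)\|_1\le1,\qquad \|\Gamma\|_1\le B:=\{2G(1)\min_a\pi_a\}^{-1}.\tag{1}
$$
Up to a term that does not depend on the rule, the value of an ITR $d:\mathbb R^p\to\{-1,1\}$ is
$$
\mathcal V_w(d)=E\{w'\delta(Z)d(Z)\}.
$$

### 2.2 Coherent families of ITRs

A family $(d_w)_{w\in\mathcal W}$ on a convex set $\mathcal W$ is *coherent at $z$* if both sets
$$
\{w:d_w(z)=1\}\quad\text{and}\quad\{w:d_w(z)=-1\}
$$
are convex. It is *coherent* if this holds at every $z$. Any *forecast* $g(z)\in\mathbb R^S$ induces the coherent family $d_w(z)=\operatorname{sgn}\{w'g(z)\}$, where $\operatorname{sgn}(0)=1$. The optimal family has this form, with $g=\delta$.

We allow a family to depend on a random seed, drawn independently for each new patient. Coherence is then required for every seed, and values are averaged over the seed.

Let $\mathcal D$ be the class of linear rules $\operatorname{sgn}(\theta_0+\theta'z)$. The regret of an estimated family, whose members need not belong to $\mathcal D$, is
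$$
\operatorname{Reg}_w=\sup_{d\in\mathcal D}\mathcal V_w(d)-\mathcal V_w(\hat d_w).
$$
We compare
$$
R_n^{\rm all}=\inf_{\hat d}\ \sup_P\ E\sup_{w\in\mathcal W}\operatorname{Reg}_w,\qquad
R_n^{\rm coh}=\inf_{\hat d\ \rm coherent}\ \sup_P\ E\sup_{w\in\mathcal W}\operatorname{Reg}_w .
$$
The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $B$.

### 2.3 Estimation of a coherent family

Let $\mathcal M$ be a finite menu of rules, such as outcome weighted learning rules fitted to separate data. Let $\mathcal W\subset[0,1]^S$ be any set of weights with $w_1=0$ and $w_S=1$. Fix $\epsilon\in(0,1/2]$ and a finite $\epsilon$-net $\mathcal N\subset\mathcal W$ in the maximum norm. Put
$$
Q=\{x\in[-\epsilon,\epsilon]^S:x_1=x_S=0\},\qquad H=\log(2^S|\mathcal M||\mathcal N|),\qquad \lambda=B^{-1}\sqrt{H/(8n)}.
$$
Let $\nu_1$ be the law of $(v,d)$, where $v$ is the sum of a uniform point of $\mathcal N$ and a uniform point of $2Q$, and $d$ is uniform on $\mathcal M$, all independently. For $i=1,\dots,n$, perform two steps.

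1. For each $z$, fit a logistic regression of the menu's recommendations on the preference weights:
$$
g_i(z)=\operatorname*{arg\,min}_{g\in\mathbb R^S,\ g_1=0}\int\big\{\log\cosh(v'g)-(1-\epsilon)d(z)\,v'g\big\}\,d\nu_i(v,d).
$$

2. Score the fit on patient $i$,
$$
r_i(v,d)=v'\Gamma_i\big[(1-\epsilon)d(Z_i)-\tanh\{v'g_i(Z_i)\}\big],
$$
and set $d\nu_{i+1}\propto e^{\lambda r_i}d\nu_i$.

The seed consists of three independent variables: $J$ uniform on $\{1,\dots,n\}$, $\zeta$ uniform on $Q$, and $\xi$ with distribution function $(1+\tanh x)/2$. With $e_S$ the last unit vector, the forecast and the estimated family are
$$
\hat g(z)=g_J(z)+\{\zeta'g_J(z)+\xi\}e_S,\qquad \hat d_w(z)=\operatorname{sgn}\{w'\hat g(z)\}.\tag{2}
$$

The scheme adapts a standard one, in which a forecast is chosen to cancel an exponentially weighted average of regrets (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006; Noarov et al., 2023). The local averaging over $\zeta$ comes from PAC-Bayesian analysis (Catoni, 2007). It is useful here because $w_S=1$, so a perturbation of the weights can be absorbed into the forecast. This preserves coherence and avoids a logarithmic loss in the rates below.

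## 3 Theoretical Properties

Assumptions A1–A3 are in force throughout. The first theorem shows that the forecast competes with every rule in the menu under every preference.

**Theorem 1.** *The family (2) satisfies*
$$
E\sup_{w\in\mathcal W}\max_{d\in\mathcal M}\{\mathcal V_w(d)-\mathcal V_w(\hat d_w)\}\le3\epsilon+12B\sqrt{H/n}.
$$

The proof is in Appendix A.1. The bound grows with the number of states, and the next theorem shows that this cannot be avoided.

**Theorem 2.** *Let $\mathcal W=\mathcal W_S$, $p\ge1$, $k=\min(S-2,\lfloor n^{1/3}\rfloor)$ and $\alpha\in(0,1]$. Suppose that an estimator satisfies*
$$
E\operatorname{Reg}_w\le\frac{\alpha^2}{300}\sqrt{\frac kn}\qquad\text{for all }P\text{ and all }w\in\mathcal W.
$$
*Then, under some $P$, the estimated family is incoherent at the covariates of a new patient with probability greater than $1-\alpha$. In particular, no coherent estimator satisfies the bound with $\alpha=1$.*

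Theorem 2 is proved in Appendix A.2. It holds even if there is no censoring and both potential histories are observed. The proof uses one covariate, and only preferences for which a threshold rule is optimal among all rules. It covers every method in which the patient maximizes her expected utility under a forecast, whether or not the forecast is calibrated.

The mechanism is as follows. To serve patients whose weights have a sharp jump, a forecast must be sensitive to the weights of individual states. By linearity, it is equally sensitive to slight irregularities in other patients' weights. These irregularities may be cancelled by variations in the treatment effect that are too small to estimate. A tailored rule averages over both, whereas the forecast responds only to the first.

The two theorems lead to the minimax rates.

**Theorem 3.** *Let $\mathcal W=\mathcal W_S$ and $n\ge p+1$. Put $\rho_n=\min(\sqrt{S/n},\,n^{-1/3})$ and $L=\max\{1,\log(n/S^3)\}$. Then $R_n^{\rm all}\asymp\sqrt{p/n}$ and*
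$$
\sqrt{p/n}+\rho_n\ \lesssim\ R_n^{\rm coh}\ \lesssim\ \sqrt{p/n}+\rho_n\sqrt L .
$$
*In particular, $R_n^{\rm coh}\asymp\sqrt{p/n}+n^{-1/3}$ whenever $S\ge n^{1/3}$.*

The proof is in Appendix A.3. For fixed $p$ and many states, regret $r$ requires of order $r^{-2}$ patients if preferences are elicited, and $r^{-3}$ patients if the recommendations must be coherent. The gap is not a cost of multiplicity, since $R_n^{\rm all}$ also controls all preferences at once. The upper bounds hold for any suitably measurable class of VC dimension $V\ge1$, with $V$ in place of $p$.

The lower bounds remain valid with $\sup_w$ outside the expectation. Under that criterion, the upper bound is also attained by drawing one seed for all future patients, which gives a deterministic family.

Two states suffice to produce a gap if patients differ in how they value time. Let $T\in[0,1]$ be a restricted lifetime and let the utility be $w(T)$. For continuous $w$, this amounts to replacing the integrator $m(t)=t$ of Bakoyannis (2022) by $w$. Let $\mathcal W^{\rm inc}$ consist of all nondecreasing functions on $[0,1]$ with $w(0)=0$ and $w(1)=1$. Let $\mathcal W^{\rm con}$ consist of its concave members with Lipschitz constant at most 2, which represent discounting or risk aversion.

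**Theorem 4.** *For $n\ge p+1$, both classes have $R_n^{\rm all}\asymp\sqrt{p/n}$, whereas*
$$
R_n^{\rm coh}\asymp\sqrt{p/n}+n^{-1/3}\ \text{ for }\mathcal W^{\rm inc},\qquad
R_n^{\rm coh}\asymp\sqrt{p/n}+n^{-2/5}\ \text{ for }\mathcal W^{\rm con}.
$$

Theorem 4 is proved in Appendix A.4. Thus showing each patient two predicted survival curves is necessarily less efficient, in the minimax sense, than asking for her utility. The exponents are those of monotone and concave regression. Here they arise from the shape of the preferences, although no shape is imposed on the treatment effect.

## 4 An Example in the Setting of the SPECTRUM Trial

The SPECTRUM analysis of Bakoyannis (2022) has three states and a horizon of 18 months. Order the states as progression or death, initial disease state, and tumor response. His three weights are then $(0,x,1)$ with $x=0,\tfrac12,1$.

Consider a hypothetical trial with one covariate, uniform on $\{1,2,3\}$. Under treatment $a$, a patient spends $6+aD_s(z)/2$ months in state $s$. Such times can be realized by an illness–death history. The table gives $D(z)$ and the gain in utility from treatment 1, in months.

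| | $D(z)$ | $x=0$ | $x=\frac12$ | $x=1$ |
|---|---|---|---|---|
| $z=1$ | $(5,-6,1)$ | $1$ | $-2$ | $-5$ |
| $z=2$ | $(-1,0,1)$ | $1$ | $1$ | $1$ |
| $z=3$ | $(-1,6,-5)$ | $-5$ | $-2$ | $1$ |
| Best linear rule | | $(+,+,-)$ | $(-,-,-)$ | $(-,+,+)$ |

The middle patient gains a month from treatment 1 whatever her weights. The best linear rules give it to her at both extreme preferences and withhold it at their average.

In each column, every other linear rule loses at least a third of a month. A deterministic coherent family of linear rules therefore has regret at least one third at one of these weights, however large the trial. This is why (2) must be allowed to leave the linear class.

## 5 Discussion

Coherence costs nothing when the treatment effects are known, but it changes the rate at which good decisions can be learned. With three states, as in SPECTRUM, the price is at most a factor of order $\sqrt{\log n}$. The construction then requires only one-dimensional integrals and two-parameter logistic regressions. With detailed health scales or time preferences, the price is a power of $n$.

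The censoring distribution need not be known. Suppose that $G$ is replaced by an estimate $\hat G$ that is computed from separate data and bounded away from zero. Then $E(\Gamma\mid Z)$ changes by at most $\gamma=\sup_t|G(t)/\hat G(t)-1|$ in $\ell_1$ norm. The proofs go through with an additional term of order $E\gamma$, and with $B$ computed from the lower bound on $\hat G$.

Some questions remain. We have not determined whether the factor $\sqrt L$ is needed when $S$ is much smaller than $n^{1/3}$. The forecast (2) is randomized, and it is a decision score that need not estimate $\delta$. We make no claim that it can be computed efficiently for large $S$. Finally, the price of coherence is open for reversible processes when patients may weight different periods arbitrarily.

## Appendix A: Proofs

We regard $w$ as a function on the ordered state space and $\Gamma$ as a signed measure, so that $w'\Gamma=\int w\,d\Gamma$. This notation also covers Theorem 4. There the state is the lifetime, $O$ is the point mass at $T$, and
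$$
\Gamma=\frac{A\,I(C\ge T)}{2\pi_AG(T)}\,O,
$$
so (1) holds in total variation norm. We write $\mathbb P_n$ for the empirical measure and use outer expectations where needed.

The lower bounds on the price of coherence all come from one lemma. It combines a crossing of two segments with the hypercube method of Assouad (1983).

**Lemma 1.** *Let $\mathcal W$ be convex, and let $x_1<\dots<x_k$ be states strictly between the worst and the best. Let $q\in[1/4,3/4]^k$, $0<\beta\le1/6$ and $0<b\le\beta/(4k)$. Let $\omega\mapsto w[\omega]$ be an affine map on $\mathbb R^k$ with $w[\omega](x_j)=q_j+\omega_j$. Suppose that $w[\omega]\in\mathcal W$ for the following vectors $\omega$.*

*(a) The vectors $b(\sigma\pm\frac12\mathbf 1)$, for all $\sigma\in\{-1,1\}^k$.*

*(b) For each $j$, two vectors $\omega^{j,+}$ and $\omega^{j,-}$ satisfying*
$$
\omega^{j,+}-\omega^{j,-}=\beta(2e_j-\mathbf 1).
$$
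*Their entries have absolute value at least $\beta/2$. They are negative before position $j$, positive after it, and have the sign of the superscript at position $j$.*

*If an estimator has $E\operatorname{Reg}_w\le r$ for all $P$ and $w$, then under some $P$ it is incoherent at the covariates of a new patient with probability at least*
$$
1-10r/b-4b\sqrt{n/k}.
$$

*Proof.* Let $Z$ be uniform on $k$ points $z_1,\dots,z_k$, arranged in order on a line. For $\sigma\in\{-1,1\}^k$, define $P_\sigma$ as follows. A patient at $z_j$ who receives treatment 1 stays in state $x_j$. Under treatment $-1$, she stays in the best state with probability $q_j+b\sigma_j$ and in the worst state otherwise. Under weights $w[\omega]$, her expected gain from treatment 1 is
$$
\omega_j-b\sigma_j.\tag{3}
$$

*Indistinguishability.* Since $b\le1/24$, the probabilities $q_j\pm b$ lie in $[1/5,4/5]$. Changing $\sigma_j$ therefore gives a Kullback–Leibler divergence of at most $(2b)^2/(4/25)=25b^2$ for a patient at $z_j$, even if both potential histories are seen. By Pinsker's inequality, the laws of the two samples are within
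$$
t:=4b\sqrt{n/k}
$$
in total variation. Censoring can only reduce this distance.

*Error probabilities.* Under $P_\sigma$ and $\omega=b(\sigma\pm\frac12\mathbf 1)$, the gain (3) equals $\pm b/2$ at every point. A constant rule is optimal, and hence
$$
\frac1k\sum_{j=1}^kP_\sigma\{\hat d_{w[\omega]}(z_j)\ne\pm1\}\le\frac{2r}{b}.\tag{4}
$$
Under any $P_\sigma$ and $\omega=\omega^{j,\pm}$, the gains have the signs of $\omega$ and absolute values at least $\beta/2-b\ge\beta/4$. A threshold rule is optimal. An error at $z_j$ costs at least $\beta/(4k)\ge b$, so
$$
P_\sigma\{\hat d_{w[\omega^{j,\pm}]}(z_j)\ne\pm1\}\le\frac rb.\tag{5}
$$

*Crossing segments.* Fix $j$ and $\sigma$, and let $\sigma^\pm$ be $\sigma$ with its $j$th entry set to $\pm1$. Put
$$
u^+=b(\sigma^-+\tfrac12\mathbf 1),\qquad u^-=b(\sigma^+-\tfrac12\mathbf 1).
$$
Then $u^+-u^-=-b(2e_j-\mathbf 1)$, and therefore
$$
\frac{\beta u^++b\,\omega^{j,+}}{\beta+b}=\frac{\beta u^-+b\,\omega^{j,-}}{\beta+b}.\tag{6}
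$$
Let $F_{j,\sigma}$ be the event that the recommendation at $z_j$ is $+1$ under both $w[u^+]$ and $w[\omega^{j,+}]$, and $-1$ under both $w[u^-]$ and $w[\omega^{j,-}]$. By (6), the segments joining these two pairs meet. On $F_{j,\sigma}$, the family is thus incoherent at $z_j$.

Since $\sigma$ is one of $\sigma^+$ and $\sigma^-$, one change of measure and (5) give
$$
P_\sigma(F_{j,\sigma}^c)\le P_{\sigma^-}\{\hat d_{w[u^+]}(z_j)\ne1\}+P_{\sigma^+}\{\hat d_{w[u^-]}(z_j)\ne-1\}+t+\frac{2r}{b}.
$$
Now average over uniform $j$ and $\sigma$. Fixing the $j$th sign is conditioning on an event of probability one half. By (4), each of the first two terms therefore has average at most $4r/b$. Some $\sigma$ consequently satisfies
$$
\frac1k\sum_jP_\sigma(F_{j,\sigma})\ge1-\frac{10r}{b}-t.\qquad\square
$$

### A.1 Proof of Theorem 1

The proof uses only (1). The objective defining $g_i(z)$ is at least $\epsilon\int|v'g|\,d\nu_i-\log2$. Under $\nu_i$, the intermediate coordinates of $v$ have a density and $v_S=1$. The objective is therefore coercive and strictly convex on $\{g_1=0\}$. Since $v_1=0$, its unique minimizer satisfies the vector equation
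$$
\int v\big[(1-\epsilon)d(z)-\tanh\{v'g_i(z)\}\big]\,d\nu_i(v,d)=0.
$$
Hence $\int r_i\,d\nu_i=0$, whatever the value of $\Gamma_i$.

As $\|v\|_\infty\le2$, we have $|r_i|\le4B$. Hoeffding's lemma gives $\int e^{\lambda r_i}d\nu_i\le e^{8\lambda^2B^2}$. Multiplying these inequalities yields
$$
\int\exp\Big(\lambda\sum_ir_i\Big)d\nu_1\le e^{8n\lambda^2B^2}.\tag{7}
$$
Let $\bar r_i(v,d)$ be the conditional expectation of $r_i(v,d)$ given the first $i-1$ patients. The conditional form of Hoeffding's lemma and Fubini's theorem give
$$
E\int\exp\Big\{\lambda\sum_i(\bar r_i-r_i)\Big\}d\nu_1\le e^{8n\lambda^2B^2}.\tag{8}
$$

For $w\in\mathcal W$ and $d\in\mathcal M$, let $\kappa_{w,d}$ be the law of $(w+\zeta,d)$. The box $w+Q$ lies in $v+2Q$ for some $v\in\mathcal N$. Thus $d\kappa_{w,d}/d\nu_1\le e^H$. By Jensen's inequality, every bounded measurable $f$ satisfies
$$
\sup_{w,d}\int f\,d\kappa_{w,d}\le H+\log\int e^f\,d\nu_1.
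$$
Apply this to the exponents in (7) and (8), add the two bounds, and take expectations. We obtain
$$
E\sup_{w,d}\int\frac1n\sum_i\bar r_i\,d\kappa_{w,d}\le\frac{2H}{n\lambda}+16\lambda B^2\le12B\sqrt{H/n}.\tag{9}
$$

Finally, $w'\hat g(z)=(w+\zeta)'g_J(z)+\xi$. Averaging the recommendation over $\xi$ gives $a=\tanh\{(w+\zeta)'g_J(z)\}$. Since $\|\delta\|_1\le1$,
$$
\big|w'\delta\,(d-a)-(w+\zeta)'\delta\,\{(1-\epsilon)d-a\}\big|\le3\epsilon.
$$
Averaging over $Z$, $J$ and $\zeta$ shows that $\mathcal V_w(d)-\mathcal V_w(\hat d_w)$ exceeds the integral in (9) by at most $3\epsilon$. $\square$

### A.2 Proof of Theorem 2

We apply Lemma 1 with
$$
x_j=j+1,\qquad q_j=\frac14+\frac j{2k},\qquad\beta=\frac16,\qquad b=\frac{\alpha}{24}\sqrt{\frac kn}.
$$
Since $k^3\le n$, we have $b\le1/(24k)=\beta/(4k)$. Let $w[\omega]=(0,\,q+\omega,\,1,\dots,1)$.

The vectors in (a) have increments at least $-2b$, whereas $q$ has increments $1/(2k)\ge2b$. For (b), take
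$$
\omega_i^{j,+}=\begin{cases}-1/4,&i<j,\\ 1/12,&i\ge j,\end{cases}\qquad
\omega_i^{j,-}=\begin{cases}-1/12,&i\le j,\\ 1/4,&i>j.\end{cases}
$$
These vectors are nondecreasing and have the required signs, sizes and difference. All the vectors in (a) and (b) are bounded by $1/4$, so the corresponding weights belong to $\mathcal W_S$.

With $r=\alpha^2\sqrt{k/n}/300$, we have
$$
10r/b+4b\sqrt{n/k}=4\alpha/5+\alpha/6<\alpha,
$$
and the lemma gives the result. $\square$

### A.3 Proof of Theorem 3

*Unrestricted upper bound.* We use the following consequence of Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996). Suppose that $\psi$ is a fixed function of the data with $|\psi|\le B$, that $Y$ is a real random variable, and that $\mathcal D$ has VC dimension $V\ge1$. Then
$$
E\sup_{\mathcal I,\ d\in\mathcal D}\big|(\mathbb P_n-P)\{\psi\,I(Y\in\mathcal I)\,d(Z)\}\big|\lesssim\sqrt{V/n},\tag{10}
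$$
where $\mathcal I$ ranges over intervals. Linear rules have $V=p+1$.

A nondecreasing weight satisfies $w(x)=\int_0^1I\{w(x)>u\}\,du$, and each set $\{w>u\}$ is an interval. Apply (10) with $Y=X(t)$ and integrate over $t$. This gives
$$
E\Delta_n\lesssim\sqrt{p/n},\qquad\Delta_n:=\sup_{w\in\mathcal W,\ d\in\mathcal D}|(\mathbb P_n-P)\{w'\Gamma\,d(Z)\}|.\tag{11}
$$
Value search, which maximizes $\mathbb P_n\{w'\Gamma\,d(Z)\}$ over $\mathcal D$ separately for each $w$, has regret at most $2\Delta_n$.

*Lower bounds.* Let $Z$ be uniform on $V=p+1$ points shattered by $\mathcal D$, and put $\gamma=\frac14\sqrt{V/n}$. At the $j$th point, let treatment $a$ lead to the best state with probability $(1+a\sigma_j\gamma)/2$ and to the worst state otherwise. Under every preference, an error at this point costs $\gamma/V$.

Changing $\sigma_j$ gives a sample divergence of at most $4n\gamma^2/\{V(1-\gamma^2)\}<1/2$, and hence a total variation distance of at most $1/2$. Averaged over $\sigma$, each error probability is therefore at least $1/4$. Both minimax regrets are thus at least $\gamma/4$. Theorem 2 with $\alpha=1$ supplies the remaining term, because $\sqrt{k/n}\asymp\rho_n$.

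*Coherent upper bound.* Split the sample into two halves. The first half is used to reduce the state space and to form a menu. Reductions of this kind appear in Gopalan et al. (2024).

Choose $S'$ knots, including the worst and best states. Replace each $w$ by an interpolant $\bar w\in\mathcal W$ of the form
$$
\bar w(x)=\sum_l\varphi_l(x)\,w(s_l),\qquad\varphi_l\ge0,\quad\sum_l\varphi_l=1,
$$
where the $s_l$ are the knots and the $\varphi_l$ do not depend on $w$. The vector $(\int\varphi_l\,d\Gamma)_l$ and its conditional mean obey the bounds in (1).

Take an $\epsilon$-net $\mathcal N$ of the vectors of knot values. Let $\mathcal M$ consist of the first-half value-search rules for the corresponding interpolants. Apply Theorem 1 to the second half, conditionally on the first. The resulting recommendation is the sign of a linear function of $w$, so it is coherent.

Let $\mu=E|\Gamma|=\frac12E\{O(1)+O(-1)\}$. Replacing $w$ by $\bar w$ changes the value of any rule by at most
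$$
a_n:=\sup_{w\in\mathcal W}\int|w-\bar w|\,d\mu.
$$
Moving to a net point changes it by at most $\epsilon$. The menu therefore contains a rule within $2\epsilon+2\Delta_{\lfloor n/2\rfloor}$ of the best linear rule for $\bar w$. Since $|\mathcal M|\le|\mathcal N|$, Theorem 1 and (11) give
$$
E\sup_w\operatorname{Reg}_w\lesssim\sqrt{\frac pn}+Ea_n+\epsilon+E\sqrt{\frac{S'+\log|\mathcal N|}{n}}.\tag{12}
$$

For $\epsilon=1/N$, with $N\ge2$ an integer, the nondecreasing vectors on the grid $\{0,1/N,\dots,1\}$ form a net with
$$
\log|\mathcal N|\le\log\binom{N+S'}{S'}\le S'\log\{e(1+N/S')\}.
$$

If $S\le n^{1/3}$, use every state as a knot and take $N=\lceil\sqrt{n/S}\rceil$. Then $a_n=0$, and (12) is of order $\sqrt{p/n}+\sqrt{SL/n}$.

If $S>n^{1/3}$, take $K=N=\lceil n^{1/3}\rceil$. Let $\hat\mu$ be the first-half average of $|\Gamma|$, whose total mass is at most $B$. Use as knots the extreme states and the quantiles of $\hat\mu$ at fractions $l/K$ of its mass. Every open interval between consecutive knots has $\hat\mu$-mass at most $B/K$. Its $\mu$-mass is thus at most $B/K+\eta_n$, where
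$$
\eta_n=\sup_{\mathcal I}|\hat\mu(\mathcal I)-\mu(\mathcal I)|,\qquad E\eta_n\lesssim n^{-1/2}
$$
by (10).

Let $\bar w(x)$ be the weight of the last knot at or below $x$. The error vanishes at the knots. Between consecutive knots it is bounded by the increment of $w$, and these increments sum to one. Hence $a_n\le B/K+\eta_n$. As $S'\le K+1$ and $\log|\mathcal N|\lesssim K$, the bound (12) is of order $\sqrt{p/n}+n^{-1/3}$. $\square$

### A.4 Proof of Theorem 4

The bounds of order $\sqrt{p/n}$ in Appendix A.3 apply to both classes, with $Y=T$ in (10). For $\mathcal W^{\rm inc}$, the quantile construction gives the coherent upper bound without change. The lower bound follows as in Appendix A.2, with $k=\lfloor n^{1/3}\rfloor$ and $x_j=j/(k+1)$. Here and below, $w[\omega]$ is the linear interpolant of $(0,0)$, the points $(x_j,q_j+\omega_j)$, and $(1,1)$.

*Upper bound for $\mathcal W^{\rm con}$.* Let $K=\lceil n^{1/5}\rceil$. Use the quantile knots together with the points $l/K$, and let $\bar w$ be the linear interpolant of $w$, which belongs to $\mathcal W^{\rm con}$.

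Between consecutive knots, $|w-\bar w|$ is at most $1/K$ times the decrease in the slope of $w$. These decreases sum to at most 2. Therefore
$$
a_n\le\frac2K\Big(\frac BK+\eta_n\Big).
$$
Uniformly bounded, uniformly Lipschitz concave functions on $[0,1]$ have maximum-norm entropy $O(\epsilon^{-1/2})$ (Bronshtein, 1976). Taking $\epsilon=K^{-2}$ gives $S'+\log|\mathcal N|\lesssim K$. The bound (12) is then of order $\sqrt{p/n}+n^{-2/5}$.

*Lower bound for $\mathcal W^{\rm con}$.* Put $k=\lfloor n^{1/5}\rfloor$ and
$$
x_j=\frac14+\frac j{4k},\qquad q_j=x_j+\frac{x_j(1-x_j)}2,\qquad\beta=\frac1{320k},\qquad b=\frac1{1280}\sqrt{\frac kn}.
$$
Then $q_j\in[1/4,3/4]$, and $b\le\beta/(4k)$ because $k^5\le n$.

The slopes of $w[0]$ lie in $[3/4,3/2]$ and decrease by at least $1/8$ at $x_1$ and at $x_k$. The second differences of $q$ equal $-1/(16k^2)$. Consequently $w[\omega]\in\mathcal W^{\rm con}$ whenever
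$$
\|\omega\|_\infty\le\frac1{64},\qquad|\omega_{i+1}-\omega_i|\le\frac1{64k},\qquad\omega_{i+1}-2\omega_i+\omega_{i-1}\le\frac1{16k^2}.\tag{13}
$$
Indeed, the first two conditions change every slope by at most $1/16$, and the third preserves concavity at the remaining knots. The vectors in (a) satisfy (13).

For (b), define $\phi$ on the integers by $\phi(0)=0$ and
$$
\phi(l+1)-\phi(l)=\begin{cases}5,&l\le-2,\\4,&l=-1,\\2,&l=0,\\1,&l\ge1.\end{cases}
$$
Set
$$
\omega_i^{j,\pm}=\beta\big[\phi(i-j)\pm\{I(i=j)-\tfrac12\}\big].
$$
These vectors have the signs, sizes and difference required in Lemma 1. Their increments are at most $5\beta$ in absolute value, and their maximum norms are at most $5k\beta$.

The nonzero second differences of $\phi$ are $(-1,-2,-1)$, at $l=-1,0,1$. The indicator adds $\pm(1,-2,1)$ at the same positions. Both vectors are therefore concave and satisfy (13).

For a coherent estimator, Lemma 1 now gives $10r/b\ge1-1/320$. Hence $R_n^{\rm coh}\gtrsim b\asymp n^{-2/5}$. $\square$
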